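\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\renewcommand{\thetheorem}{\arabic{section}.\arabic{theorem}}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Pro}{\mathsf{P}}
\newcommand{\Exp}{\mathsf{E}}
\newcommand{\Hyp}{\mathsf{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\eps}{\varepsilon}

\title{\bf Likelihood evaluations in unstructured sequential testing
with dependent sensors: the worst-case trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}

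\begin{document}
\maketitle

\begin{abstract}
Fellouris and Tartakovsky showed that, with $K$ independent sensors, an asymptotically optimal sequential test for a signal in an unknown subset needs only $K$ likelihood ratios per step, rather than $2^K$. They left the dependent case open. We determine how much of this saving survives under additive noise that is i.i.d.\ in time, has a common even marginal density, and is dependent across sensors. A test may compute freely with the data and use precomputed advice of any bounded size, but it pays for each evaluation of the joint noise density. Performance is measured under the null hypothesis, in the worst case over networks that have information number at least $J$ and log-likelihood ratios with bounded second moments. As $J\to\infty$, the best efficiency with $N<2^K$ evaluations per step lies between $N/2^K$ and $N/(2^K-1)+o(1)$. For fixed $J$ and $K^r\ll N\ll K^{r+1}$, the best information rate tends to $\min\{J,(r+1)I\}$, where $I$ is the information number of one sensor. We also find the first-order rate when $N$ is exponential and $J$ subexponential in $K$. No complexity assumption is used. For tests that see the data only through likelihood ratios, we give a single explicit network on which asymptotic optimality requires all $2^K-1$ of them.
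\end{abstract}

\section{Introduction}

\subsection{Problem formulation}

Let $K\ge2$, and let $\cP$ be the family of non-empty subsets of $[K]:=\{1,\dots,K\}$. At each time $t\in\mathbb N$ a fusion center receives
\[
X_t=\theta\one_A+\xi_t\in\mathbb R^K ,
\]
where $\theta>0$ is known and $\one_A$ is the indicator vector of the set $A$ of affected sensors. The noise vectors $\xi_t$ are i.i.d.\ with a positive density $p$, which we call the \emph{network}. All one-dimensional marginals of $p$ equal a fixed positive, even density $f$, for example the standard normal. We assume that
\[
\int f(y)\log^2\frac{f(y)}{f(y-\theta)}\,dy<\infty .
\]
We write $D$ for the Kullback--Leibler divergence and set $I:=D(f\|f(\cdot-\theta))$. Since $f$ is even, $I$ is the divergence between $f$ and $f(\cdot\pm\theta)$ in either order.

The hypotheses are $\Hyp_0:A=\emptyset$ and $\Hyp_1:A\in\cP$. The corresponding laws are $\Pro_0$ and $\Pro_A$, and we put
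\[
p_A(x):=p(x-\theta\one_A),\qquad I_0^A:=D(p\|p_A),\qquad I_1^A:=D(p_A\|p).
\]
A sequential test $(T,d)$ has \emph{levels} $\alpha,\beta\in(0,1)$ if $\Pro_0(d=1)\le\alpha$ and $\Pro_A(d=0)\le\beta$ for all $A\in\cP$. Let $\kl$ denote the divergence between two Bernoulli laws. When $\alpha+\beta<1$, Wald's inequalities \cite{wald} give
\begin{equation}\label{wald}
\Exp_0[T]\ge\frac{\kl(1-\alpha,\beta)}{\min_{A\in\cP}I_0^A},\qquad
\Exp_A[T]\ge\frac{\kl(1-\beta,\alpha)}{I_1^A}.
\end{equation}
As $\alpha,\beta\to0$, the numerators are equivalent to $|\log\beta|$ and $|\log\alpha|$. A test that meets one of these bounds to first order is \emph{asymptotically optimal} under the corresponding law. Both bounds can be met by following all $2^K-1$ statistics
\[
Z_t^A:=\sum_{s\le t}\log\frac{p_A(X_s)}{p(X_s)} .
\]

For independent sensors, Fellouris and Tartakovsky \cite{ft13} meet both bounds using only the $K$ local statistics
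\[
Y_t^k:=\sum_{s\le t}\log\frac{f(X^k_s-\theta)}{f(X^k_s)}.
\]
Their test accepts $\Hyp_0$ after about $|\log\beta|/I$ observations. They pose the removal of independence as an open problem. Their later work \cite{ft17} allows dependence in time, but not across sensors.

Dependence across sensors can help a great deal. Data processing gives $I_0^A,I_1^A\ge I$, and $\min_AI_0^A$ is arbitrarily large already for two Gaussian sensors with correlation close to $-1$. The closest work that we know is by Chaudhuri and Fellouris \cite{cf}. They obtain asymptotically optimal tests for general dependent streams by maximizing over all alternatives. They also propose cheaper tests based on subsystems of sensors and evaluate their efficiency. Here we ask what the \emph{best} test can do with a given number of likelihood evaluations.

A \emph{program} is a measurable, possibly randomized rule which, given all that it has seen, takes one of three actions. It acquires the next observation, or it asks for the value $p(y)$ at a point $y$ of its choice, or it stops with a decision. Let $Q$ be the total number of values of $p$ requested. All other computation is free, including any use of $f$ and of the raw data.

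For $J>I$ and $v<\infty$, let $\cN(J,v)$ be the class of networks such that
\[
\min_{A\in\cP}I_0^A\ge J,\qquad \max_{A,B\subseteq[K]}\int p_A\log^2\frac{p_A}{p_B}\le v .
\]
A \emph{design} at levels $\alpha,\beta$ assigns to each $p\in\cN(J,v)$ one of finitely many programs, in such a way that the resulting test has these levels on $p$. The number of programs is arbitrary and may depend on all the parameters. Thus any offline analysis of the network is allowed, provided that the length of its output is bounded over the class. For a design, set
\[
\bar T:=\sup_{p\in\cN(J,v)}\Exp_0[T],\qquad \bar Q:=\sup_{p\in\cN(J,v)}\Exp_0[Q].
\]
We call a rate $R>0$ \emph{achievable with budget $N$} if, for every $v$, there are designs such that, as $\alpha,\beta\to0$,
\[
\bar T\le(1+o(1))\frac{|\log\beta|}{R},\qquad \bar Q\le(1+o(1))\,N\,\frac{|\log\beta|}{R}.
\]
So $N$ is the number of evaluations per step, on average. Our object is $R_K(N,J)$, the supremum of the achievable rates. An unlimited budget gives the rate $J$, so $R_K(N,J)/J$ is an efficiency.

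\subsection{Main contributions}

Let $h(u)$ be the entropy, in nats, of a Bernoulli$(u)$ bit $x$. Let $i(u)$ be the mutual information between $x$ and $\xi-\theta x$, where $\xi\sim f$ is independent of $x$. In Theorem~\ref{main} we prove that
\begin{equation}\label{r1}
\frac{N}{2^K}\le\frac{R_K(N,J)}{J}\le\frac{N}{2^K-1}+\frac{KI}{J},\qquad 0<N\le 2^K,
\end{equation}
and that, as $K\to\infty$, for every integer $r\ge0$ and every $u\in(0,1/2)$,
\begin{align}
R_K(N,J)&\to\min\{J,(r+1)I\} &&\text{if $J$ is fixed, } N/K^r\to\infty,\ N/K^{r+1}\to0, \label{r2}\\
R_K(N,J)&\sim\min\{J,K\,i(u)\} &&\text{if } \log J=o(K),\ (\log N)/K\to h(u). \label{r3}
\end{align}
By \eqref{r1}, the reduction from $2^K$ to $K$ in \cite{ft13} has no counterpart for general dependent noise. By \eqref{r2}, a definite part of the gain from dependence is nevertheless cheap. With $O(K)$ evaluations per step, the acceptance time $|\log\beta|/I$ can be nearly halved on every network that permits it. To guarantee more takes of order $K^2$ evaluations, and each further factor of $K$ buys the information of one more sensor.

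The rates are attained by the following test. Fix a target rate $R>0$, a tolerance $\delta>0$, and a quantizer $\pi$ that partitions $\mathbb R$ into finitely many intervals. For $j=0,1$, let $\gamma_j$ be the law of $\pi(\xi-j\theta)$ when $\xi\sim f$. Let $\cK$ be the convex set of distributions of a vector $X\in\mathbb R^K$ under which, for all $k$ and $j$, the law of $\pi(X^k-j\theta)$ is within $\delta$ of $\gamma_j$ in the maximum norm. Let $E_t$ be the event that the empirical distribution of $X_1,\dots,X_t$ lies in $\cK$. This event can be checked sensor by sensor. The alternatives that the check may be too slow to exclude form the list
\[
\cL:=\Bigl\{A\in\cP:\ \inf_{\mu\in\cK}D(\mu\|p_A)<R\Bigr\},
\]
which is computed offline. With $a:=|\log\beta|$ and $b:=|\log\alpha|$, set
\[
n_0:=\Bigl\lceil\frac{a-\log(1-e^{-R})}{R}\Bigr\rceil,\qquad
\sigma_A:=\inf\{t:Z^A_t\le-a\},\qquad \hat A_t:=\{k:Y^k_t>0\},
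\]
and
\begin{align*}
\check T&:=\inf\{t\ge n_0:\ E_t\text{ holds and }t\ge\sigma_A\text{ for all }A\in\cL\},\\
\hat T&:=\inf\{t:\hat Z_t\ge b\},\qquad \hat Z_t:=\sum_{s\le t}\log\frac{p_{\hat A_{s-1}}(X_s)}{p(X_s)}.
\end{align*}
The test stops at $T^*:=\min\{\hat T,\check T\}$, with $d^*=1$ if $\hat T\le\check T$ and $d^*=0$ otherwise. It makes at most $\min\{|\cL|+2,2^K\}$ evaluations per step. Its program depends on the network only through $\cL$, so it defines a design.

Two ingredients are, to our knowledge, new. The first is that $\cL$ is short \emph{whatever the dependence}: it has $O(K^r)$ elements when $R<(r+1)I$, just as for independent sensors. The second is a construction of networks in which almost all the extra evidence against $A$ lies in small regions of very low density. This evidence is found only by evaluating $p$ at $X_t-\theta\one_A$.

The other tools are borrowed. The infimum defining $\cL$ is the exponent of zero-rate distributed testing \cite{han,sp}, and the bound on $\Pro_A(E_t)$ is Csisz\'ar's \cite{cs}. The statistic $\hat Z$ is an adaptive likelihood ratio in the sense of Robbins and Siegmund \cite{rs}. Lemma~\ref{aux} is the usual information bound for sequential experiments \cite{ch,kcg}. We remove offline advice by presampling \cite{un}, in the form given in \cite{cdgs} on the basis of \cite{glmwz}. The induction in Theorem~\ref{list} resembles the size bound for decision trees of small rank \cite{eh}. Oracle lower bounds for combinatorial testing also appear in \cite{wgl}. There the oracle limits access to the data, whereas here the data are fully visible.

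Section~\ref{sec2} proves \eqref{r1}--\eqref{r3}. Section~\ref{sec3} gives a lower bound on one fixed network, and Section~\ref{sec4} discusses extensions and open questions.

\section{Main results}\label{sec2}

We begin with the lower bound on the sample size. Given $J>I$ and $\eps>0$, choose an integer $L\ge2$ with $\log\frac{L}{L-1}\le\eps$. For $\eta\in(0,1)$, define $w$ on $\mathbb Z_L$ by
\[
w(0):=\eta,\qquad w(j):=\frac{L-\eta}{L-1}\quad(j\ne0).
\]
Then $w$ has average $1$ and $\eta\le w\le2$. Put
\[
\kappa:=\frac1L\sum_jw(j)\log w(j)\in(0,\eps],\qquad M:=-\frac1L\sum_j\log w(j).
\]
The number $M$ is continuous in $\eta$, tends to $0$ as $\eta\to1$, and tends to $\infty$ as $\eta\to0$. We fix $\eta$ so that $M=J-I$.

For a network $q$, consider the following \emph{auxiliary experiment}. When the affected set is $A\subseteq[K]$, the $X_t$ are i.i.d.\ with density $q_A$. Each $X_t$ comes with $2^K$ hidden labels $V_{t,B}\in\mathbb Z_L$, $B\subseteq[K]$, which are independent of each other and of the observations. The labels $V_{t,A}$ have probability mass function $w/L$, and all others are uniform. A test may inspect labels of the observations that it has acquired, one at a time. In this experiment, $Q$ counts the inspected labels with $B\ne\emptyset$. For a non-empty family $\cF\subseteq\cP$, write
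\[
D_\cF:=\max_{A\in\cF}D(q\|q_A).
\]

\begin{lemma}\label{aux}
Let $\alpha+\beta<1$ and $D_\cF<\infty$. If a test in the auxiliary experiment satisfies $\Pro_0(d=0)\ge1-\alpha$ and $\Pro_A(d=0)\le\beta$ for all $A\in\cF$, then
\[
\kl(1-\alpha,\beta)\le(D_\cF+\eps)\,\Exp_0[T]+\frac{J}{|\cF|}\,\Exp_0[Q].
\]
\end{lemma}

\begin{proof}
We may assume that $\Exp_0[T]<\infty$. Let $Q_B$ be the number of $t$ for which $V_{t,B}$ is inspected. Each new observation or label is independent of everything seen before it. By Wald's identity, the log-likelihood ratio of $\Pro_0$ against $\Pro_A$, based on all that the test sees, has $\Pro_0$-mean
\[
D(q\|q_A)\,\Exp_0[T]+\kappa\,\Exp_0[Q_\emptyset]+M\,\Exp_0[Q_A].
\]
By data processing, this is at least $\kl(1-\alpha,\beta)$ for $A\in\cF$. Now average over $A\in\cF$, and use $Q_\emptyset\le T$ and $\sum_{A\in\cF}Q_A\le Q$.
\end{proof}

The next theorem transfers this inequality to actual networks. Let $F$ be the distribution function of $f$. The \emph{cell of order $m$} of a point $y\in\mathbb R^K$ is
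\[
c(y):=(\lfloor mF(y_1)\rfloor,\dots,\lfloor mF(y_K)\rfloor).
\]
A network $q$ is a \emph{grid network} if, for some order $m$, the ratio $q(y)/\prod_kf(y_k)$ depends only on $c(y)$. The independent network $f^{\otimes K}$ is an example.

\begin{theorem}\label{lower}
Let $q$ be a grid network, $\emptyset\neq\cF\subseteq\cP$, $J>I$ and $\eps>0$. There is $v<\infty$ such that, whenever $\alpha+\beta<1$, every design for $\cN(J,v)$ at levels $\alpha,\beta$ satisfies
\begin{equation}\label{low1}
\kl(1-\alpha,\beta)\le(D_\cF+\eps)\,\bar T+\frac{J}{|\cF|}\,\bar Q .
\end{equation}
Moreover,
\begin{equation}\label{low2}
R_K(N,J)\le\min\Bigl\{J,\ D_\cF+\frac{NJ}{|\cF|}\Bigr\}.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: the networks.} Let $m$ be a multiple of the order of $q$. A \emph{table} $H$ is a map from the cells of order $m$ to $\mathbb Z_L$. Define
\[
s(y):=\sum_{k=1}^K\lfloor LmF(y_k)\rfloor \bmod L,\qquad V(y):=s(y)-H(c(y)),\qquad p^H(y):=q(y)\,w(V(y)).
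\]
Let one coordinate $y_k$ range over an interval of the grid, with the other coordinates fixed. Then $q(y)$ is proportional to $f(y_k)$, and $V(y)$ takes each of its $L$ values with equal $f$-mass. Hence $p^H$ and $q$ have the same $(K-1)$-dimensional marginals. As $K\ge2$, $p^H$ is a network. The ratio $p^H/f^{\otimes K}$ lies between positive constants that do not depend on $m$ or $H$. So the second moment condition holds with one $v$ for all $m$ and $H$.

For $A\in\cP$,
\[
D(p^H\|p^H_A)=\int q(y)\,w(V(y))\Bigl[\log\frac{q(y)}{q_A(y)}+\log w(V(y))-\log w(V(y-\theta\one_A))\Bigr]dy .
\]
Let $H$ be uniformly distributed. The values of $V$ at points in distinct cells are then independent and uniform. Since $F$ is strictly increasing, distinct points lie in distinct cells for all large $m$. For almost every $(y,y')$, this applies to the four points $y$, $y-\theta\one_A$, $y'$, $y'-\theta\one_A$. Dominated convergence, applied to the first and second moments of the integral, therefore gives
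\begin{equation}\label{info}
D(p^H\|p^H_A)\to D(q\|q_A)+\kappa+M\quad\text{in probability as }m\to\infty .
\end{equation}
The limit is at least $I+\kappa+M>J$. Thus, for large $m$, at least half of the tables give $p^H\in\cN(J,v)$.

\emph{Step 2: removing the advice.} Take a design with $S$ programs. We may assume that $\bar T,\bar Q<\infty$. For each large $m$, some program is assigned to $p^H$ for all $H$ in a set $\cH$ that contains a fraction at least $1/(2S)$ of the tables. Fix $n\in\mathbb N$. Truncate this program, so that it stops with $d=1$ instead of requesting an $(n+1)$th observation or an $(n+1)$th evaluation. By Markov's inequality, for all $H\in\cH$ and $A\in\cP$ the truncated program satisfies
\begin{equation}\label{four}
\Pro_0(d=0)\ge1-\alpha-\frac{\bar T+\bar Q}{n},\quad \Pro_A(d=0)\le\beta,\quad \Exp_0[T]\le\bar T,\quad \Exp_0[Q]\le\bar Q .
\end{equation}

Fix $\zeta>0$. Choose a largest set $G$ of cells with the following property: some assignment $H^0:G\to\mathbb Z_L$ is shared by a fraction at least $((1+\zeta)/L)^{|G|}$ of $\cH$. The empty set has this property. The fraction is at most $2SL^{-|G|}$, so
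\begin{equation}\label{G}
|G|\le\frac{\log(2S)}{\log(1+\zeta)} .
\end{equation}
Let $\mu$ be the uniform law on the tables in $\cH$ that extend $H^0$. Let $\nu$ be the uniform law on all tables that extend $H^0$. By maximality of $G$, any assignment of $j$ cells outside $G$ has $\mu$-probability at most $((1+\zeta)/L)^j$. Suppose that a deterministic procedure reads at most $2n$ entries of $H$, adaptively. Each sequence of answers is then at most $(1+\zeta)^{2n}$ times as likely under $\mu$ as under $\nu$. So the two laws of the answers are within $(1+\zeta)^{2n}-1$ in total variation.

Each left-hand side in \eqref{four} is an average, over the random seed of the program and over $(x_1,\dots,x_n)\sim q_A^{\otimes n}$, of a quantity
\[
\Psi\cdot\prod_{t\le n}w(V(x_t-\theta\one_A)).
\]
Here $\Psi$ is the indicator of $\{d=0\}$, or $T$, or $Q$, and $A=\emptyset$ under $\Pro_0$. This quantity lies in $[0,n2^n]$. For fixed seed and data, it is determined by reading at most $2n$ entries of $H$. Since \eqref{four} holds for $H\sim\mu$, it holds for $H\sim\nu$ up to additive errors of at most $n2^n((1+\zeta)^{2n}-1)$.

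\emph{Step 3: simulation.} We run the truncated program inside the auxiliary experiment, filling in a table as we go. Initially only $G$ is filled, with $H^0$.
\begin{itemize}
\item When $X_t$ arrives, check that the $2^K$ cells $c(X_t-\theta\one_B)$ are distinct and unfilled. If they are not, abort with $d=1$. If they are, fill them with the values $s(X_t-\theta\one_B)-V_{t,B}$, without inspecting the labels.
\item When the program asks for $p(y)$, fill $c(y)$ with a fresh uniform value if it is unfilled. Then return $q(y)\,w(s(y)-H(c(y)))$. This requires inspecting at most one label.
\end{itemize}
At most $|G|+n+n2^K$ cells are ever filled, and by \eqref{G} this number is bounded in $m$. Each cell has $f^{\otimes K}$-measure $m^{-K}$, and the law of $X_t-\theta\one_B$ is absolutely continuous with respect to $f^{\otimes K}$. Hence the probability that this point hits a filled cell tends to $0$ as $m\to\infty$. So does the probability that two of the $2^K$ points share a cell. The probability of aborting is therefore at most some $\rho_m\to0$, for every affected set.

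Until it aborts, the simulation has the same law as the true run with $H\sim\nu$. To see this, keep track of the same filled cells in the true run. The likelihood of the past observations involves only filled cells. Hence, given the history and the filled entries, the remaining entries are independent and uniform. Let the affected set be $A$. On the event that $X_t$ causes no abort, the conditional joint density of $X_t$ and the $2^K$ new entries $(H_B)$ is then
\[
q_A(x)\,w(s(x-\theta\one_A)-H_A)\,L^{-2^K},
\]
exactly as in the simulation. The two runs can thus be coupled so that they agree with probability at least $1-\rho_m$.

We have obtained a test in the auxiliary experiment that satisfies \eqref{four} up to additive errors of at most $n2^n((1+\zeta)^{2n}-1)+n\rho_m$. Apply Lemma~\ref{aux}, and let $m\to\infty$, then $\zeta\to0$, then $n\to\infty$. This proves \eqref{low1}.

\emph{Step 4: the rates.} Divide \eqref{low1} by $|\log\beta|$ and let $\alpha,\beta\to0$. Every achievable rate is then seen to be at most $D_\cF+\eps+NJ/|\cF|$. Next, \eqref{info} with $q=f^{\otimes K}$ provides a network in some $\cN(J,v)$ with $I_0^{\{1\}}\le J+2\eps$. By \eqref{wald}, every achievable rate is at most $J+2\eps$. Letting $\eps\to0$ gives \eqref{low2}.
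\end{proof}

We turn to the test $(T^*,d^*)$. Its error control and its first-order sample size bounds hold for any choice of $\pi$ and $\delta$.

\begin{theorem}\label{test}
On every network, $(T^*,d^*)$ has levels $\alpha,\beta$. If $R\le J$, then as $\alpha,\beta\to0$, uniformly over $\cN(J,v)$,
\[
\Exp_0[T^*]\le\frac aR+O(\sqrt a),\qquad \Exp_A[T^*]\le\frac b{I_1^A}+O(\sqrt b)\quad\text{for all }A\in\cP .
\]
\end{theorem}

\begin{proof}
Under $\Pro_0$, $e^{\hat Z_t}$ is a positive martingale with mean $1$, so $\Pro_0(\hat T<\infty)\le\alpha$. For $A\in\cL$, the same argument applied to $e^{-Z^A_t}$ under $\Pro_A$ gives $\Pro_A(\check T<\infty)\le\Pro_A(\sigma_A<\infty)\le\beta$.

Let $A\in\cP\setminus\cL$, and suppose that $\Pro_A(E_t)>0$. Given $E_t$, the vectors $X_1,\dots,X_t$ have a common law $\mu$. It is the conditional mean of their empirical distribution, so $\mu\in\cK$. The divergence of their joint conditional law from $p_A^{\otimes t}$ equals $-\log\Pro_A(E_t)$. By superadditivity, it is at least $tD(\mu\|p_A)\ge tR$. Hence
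\[
\Pro_A(\check T<\infty)\le\sum_{t\ge n_0}e^{-tR}\le\beta .
\]

For the sample size under $\Pro_0$, note that
\[
\check T\le n_0+\sum_{A\in\cL}(\sigma_A-n_0)^++\#\{t:E_t\text{ fails}\}.
\]
By Hoeffding's inequality, the mean of the last term is bounded by a constant depending only on $K$, $\pi$ and $\delta$. Lorden's inequality \cite{lo} states that, for a random walk with positive drift, the mean overshoot of any positive level is at most the second moment of an increment divided by the drift. Together with Wald's identity and the Markov property at time $n_0$, it gives
\[
\Exp_0[(\sigma_A-n_0)^+]\le\frac{\Exp_0[(a+Z^A_{n_0})^+]+v/J}{J}\le\frac{\sqrt{n_0v}+v/J}{J}.
\]
The last step uses $\Exp_0[Z^A_{n_0}]\le-n_0R\le-a$. This proves the first bound.

Under $\Pro_A$, Chernoff's bound for each sensor gives $\Pro_A(\hat A_t\ne A)\le K\varrho^t$, where $\varrho:=\int\sqrt{f(y)f(y-\theta)}\,dy<1$. Therefore
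\[
W:=\sum_{s\ge1}\Bigl|\log\frac{p_{\hat A_{s-1}}(X_s)}{p_A(X_s)}\Bigr|
\quad\text{satisfies}\quad \Exp_A[W]\le\frac{K\sqrt v}{1-\varrho},
\]
and $|\hat Z_t-Z^A_t|\le W$ for all $t$. For $\tau:=\min\{\hat T,n\}$ we have $\hat Z_{\tau-1}<b$, so
\[
Z^A_\tau\le b+W+\Bigl(\sum_{s\le\tau}(Z^A_s-Z^A_{s-1})^2\Bigr)^{1/2}.
\]
Wald's identity and Jensen's inequality yield $I_1^A\,\Exp_A[\tau]\le b+\Exp_A[W]+\sqrt{v\,\Exp_A[\tau]}$. Since $I_1^A\ge I$, solving this inequality and letting $n\to\infty$ gives the second bound.
\end{proof}

It remains to bound the number of evaluations, that is, the length of the list.

\begin{theorem}\label{list}
(i) Let $r\ge0$ be an integer and $0<R<(r+1)I$. There are $\pi$, $\delta$ and $C$, depending only on $f,\theta,r,R$, such that $|\cL|\le CK^r$ for every $K$ and every network.

(ii) Let $\eps>0$. There are $\pi$ and $\delta$, depending only on $f,\theta,\eps$, such that $|\cL|\le e^{Kh(u)}$ for every $K$ and every network, whenever $0<u<1/2$ and $R\le K(i(u)-\eps)$.
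\end{theorem}

\begin{proof}
\emph{Step 1: an information inequality.} The function $i$ is concave and $0\le i\le h$, so it is continuous on $[0,1]$. Since $f$ is even, $i(u)=i(1-u)$. Along a refining sequence of quantizers that generates the Borel sets, the mutual information of the channel $(\gamma_0,\gamma_1)$ with Bernoulli$(u)$ input increases to $i(u)$. By Dini's theorem, the convergence is uniform in $u$. On a fixed finite alphabet, mutual information is uniformly continuous. So, given $\eps>0$, we can choose $\pi$ and $\delta$ such that every channel whose two output laws are within $\delta$ of $\gamma_0$ and $\gamma_1$ has mutual information at least
\[
i_\eps(u):=(i(u)-\eps)^+\qquad\text{for all }u\in[0,1].
\]

Identify subsets of $[K]$ with binary words of length $K$. For a random word $x$, put
\[
u_k:=\Pro(x_k=1\mid x_1,\dots,x_{k-1}),\qquad \Phi(x):=\sum_{k=1}^K\Exp[i_\eps(u_k)].
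\]
We claim that
\begin{equation}\label{key}
\Phi(x)<R\quad\text{for every random word $x$ with values in }\cL .
\end{equation}
For each $A\in\cL$, choose $\mu_A\in\cK$ with $D(\mu_A\|p_A)<R$. Given $x$, draw $X\sim\mu_x$ and set $U:=X-\theta x$. This translation takes $p_x$ to $p$. Thus each conditional law of $U$ has divergence less than $R$ from the \emph{same} density $p$, and the mutual information satisfies $\MI(x;U)<R$.

On the other hand, given $x$, the law of $\pi(U^k)$ is within $\delta$ of $\gamma_{x_k}$. By averaging, this remains true given only $x_1,\dots,x_k$. The chain rule gives
\[
\MI(x;U)\ge\sum_{k=1}^K\MI\bigl(x_k;\pi(U^k)\mid x_1,\dots,x_{k-1}\bigr)\ge\Phi(x),
\]
which proves \eqref{key}.

\emph{Step 2: proof of (ii).} After centering, the output of the channel that defines $i$ is $\xi\pm\theta/2$. Its absolute value is independent of the input. Given the absolute value, the sign is the output of a binary symmetric channel. Mrs.\ Gerber's lemma \cite{wz} states that the output entropy of a binary symmetric channel is a convex function of its input entropy. This function is also nondecreasing. By averaging, $i=\psi\circ h$ with $\psi$ convex and nondecreasing.

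Suppose that $\cL\neq\emptyset$ and take $x$ uniform on $\cL$. Then $\sum_k\Exp[h(u_k)]=\log|\cL|$. By \eqref{key} and Jensen's inequality,
\[
K\psi\Bigl(\frac{\log|\cL|}K\Bigr)-K\eps\le\Phi(x)<R\le K\psi(h(u))-K\eps .
\]
Hence $\log|\cL|<Kh(u)$.

\emph{Step 3: proof of (i).} Write $f^+:=f(\cdot+\theta)$. We have $i(u)\ge uD(f^+\|(1-u)f+uf^+)$, so lower semicontinuity gives $\liminf_{u\to0}i(u)/u\ge I$. We can therefore choose first an integer $\ell\ge2$, and then $\eps>0$, such that
\[
\Delta:=\frac1\ell\sum_{n=2}^{\ell}n\,i_\eps(1/n)\ge\frac R{r+1}.
\]
Take $\pi$ and $\delta$ from Step 1 for this $\eps$. Call a family of words \emph{$j$-rich} if it supports a random word with $\Phi\ge j\Delta$. Every non-empty family is $0$-rich. By \eqref{key}, $\cL$ is not $(r+1)$-rich. For a family $\cF$ and a prefix $z$, let $\cF_z$ consist of the words of $\cF$ that begin with $z$.

\smallskip
\noindent\emph{Claim.} If $\cF_z$ is $j$-rich for $2^\ell$ prefixes $z$, none of which extends another, then $\cF$ is $(j+1)$-rich.
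\smallskip

To prove the claim, split these prefixes into two groups at the first position where they do not all agree. Set aside one prefix from the smaller group, and continue with the larger group. After $\ell-1$ splits, set aside one of the prefixes that remain. We obtain $z_1,\dots,z_\ell$ and positions $k_1<\dots<k_{\ell-1}$. For each $s<\ell$, the prefixes $z_s,\dots,z_\ell$ agree before position $k_s$, and at that position $z_s$ differs from all the later ones.

Now choose one of $z_1,\dots,z_\ell$ uniformly, and draw $x$ from a law on the corresponding $\cF_{z_s}$ with $\Phi\ge j\Delta$. We can write $\Phi(x)$ as a sum over prefixes $z$ of length less than $K$:
\[
\Phi(x)=\sum_z\Pro(x\text{ begins with }z)\;i_\eps\bigl(\Pro(\text{the next letter is }1\mid x\text{ begins with }z)\bigr).
\]
The prefixes that equal or extend some $z_s$ contribute at least $j\Delta$. For $s<\ell$, the common prefix of $z_s,\dots,z_\ell$ of length $k_s-1$ is not among them. With $n:=\ell-s+1$, it has probability $n/\ell$, and its next letter is $1$ with conditional probability $1/n$ or $1-1/n$. These $\ell-1$ prefixes contribute $\Delta$, which proves the claim.

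Let $n_j$ be the largest size of a family in $\{0,1\}^K$ that is not $(j+1)$-rich. The claim, applied to whole words, shows that a family which is not $1$-rich has fewer than $2^\ell$ words.

Let $j\ge1$, and let $\cF$ be a family that is not $(j+1)$-rich. Call $z$ \emph{heavy} if $\cF_z$ is $j$-rich. A prefix of a heavy prefix is heavy. A whole word is not heavy, because $\Phi=0$ for a constant word. By the claim there are fewer than $2^\ell$ maximal heavy prefixes, and hence at most $2^\ell K$ heavy prefixes. Every word begins with a minimal non-heavy prefix. There are at most $2^{\ell+1}K$ of these, and each begins at most $n_{j-1}$ words of $\cF$. Thus $n_j\le2^{\ell+1}Kn_{j-1}$, and
\[
|\cL|\le n_r\le2^\ell(2^{\ell+1}K)^r .\qedhere
\]
\end{proof}

Combining the three theorems gives the trade-off announced in the Introduction.

\begin{theorem}\label{main}
For $J>I$, the relations \eqref{r1}, \eqref{r2} and \eqref{r3} hold under the conditions stated there. In \eqref{r2} and \eqref{r3}, the rate is approached by tests that make at most $N$ evaluations at every step and are asymptotically optimal under every $\Pro_A$, $A\in\cP$.
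\end{theorem}

\begin{proof}
For $q=f^{\otimes K}$ we have $D(q\|q_A)=|A|I$. So \eqref{low2} with $\cF=\cP$ gives the right-hand side of \eqref{r1}. For the left-hand side, run $(T^*,d^*)$ with $R=J$ on the observations at times $\lceil s2^K/N\rceil$, $s\in\mathbb N$, and ignore the others. Each observation used costs at most $2^K$ evaluations.

For \eqref{r2}, take the same $q$ and let $\cF$ consist of the subsets of size $r+1$. Then
\[
R_K(N,J)\le\min\Bigl\{J,\ (r+1)I+NJ\Big/\binom K{r+1}\Bigr\},
\]
and the last term tends to $0$. Conversely, by Theorems~\ref{test} and~\ref{list}(i), each $R<\min\{J,(r+1)I\}$ is achievable once $N\ge CK^r+2$.

For \eqref{r3}, let $0<u''<u$ and $0<\eps<i(u'')$. By Theorems~\ref{test} and~\ref{list}(ii), the rate $\min\{J,K(i(u'')-\eps)\}$ is achievable for large $K$. Letting $u''\to u$ and $\eps\to0$ gives one direction.

The other direction needs a dependent grid network. Fix $u'\in(u,1/2)$ and $\eps\in(0,1)$, and let $g:=(1-u')f+u'f^+$. Let $\tilde g/f$ be the $f$-average of $g/f$ on each interval of a grid of dyadic order. Then $D(\tilde g\|f)$ is the divergence between the quantized versions of $g$ and $f$. As the grid is refined, it increases to $D(g\|f)\le I$. We may thus fix a grid, independently of $K$, for which
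\[
D(g\|\tilde g)=D(g\|f)-D(\tilde g\|f)\le\eps .
\]
It follows that
\begin{equation}\label{golden}
(1-u')D(f\|\tilde g)+u'D(f^+\|\tilde g)=i(u')+D(g\|\tilde g)\le i(u')+\eps .
\end{equation}
Put $\lambda:=\eps/(2\max(\tilde g/f))$ and $\bar g:=(\eps f-\lambda\tilde g)/(\eps-\lambda)$. Then $\bar g$ is a density with $0<\bar g\le2f$, and
\[
q:=(1-\eps)f^{\otimes K}+\lambda\,\tilde g^{\otimes K}+(\eps-\lambda)\,\bar g^{\otimes K}
\]
has marginals $f$. It is therefore a grid network. By convexity, $D(q\|f^{\otimes K})\le K\eps(I+1)$. Using $q\ge\lambda\tilde g^{\otimes K}$ to bound $q_A$ from below, we get
\[
D(q\|q_A)\le\log\frac1\lambda+D(q\|f^{\otimes K})+(K-|A|)\,D(f\|\tilde g)+|A|\,D(f^+\|\tilde g).
\]
Let $\cF$ consist of the subsets of size $\lfloor u'K\rfloor$. By \eqref{golden},
\[
D_\cF\le K\bigl(i(u')+\eps(I+2)\bigr)+O(1).
\]
Also $|\cF|=e^{K(h(u')+o(1))}$, so $NJ/|\cF|\to0$. Apply \eqref{low2}, and then let $\eps\to0$ and $u'\to u$.

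The last assertion of the theorem follows from Theorem~\ref{test} and \eqref{wald}.
\end{proof}

Three comments on these results are in order.

\begin{enumerate}
\item The cost comes from accepting $\Hyp_0$. The rule $\hat T$ detects every subset at the optimal rate with two evaluations per step.

\item In the networks used for \eqref{r1} and \eqref{r2}, any $K-1$ sensors are exactly independent. Free access to the likelihoods of all proper subsystems would not help on these networks. The marginals may be Gaussian.

\item The worst network in Theorem~\ref{lower} may depend on the design, and hence on $\alpha$ and $\beta$. The next section removes this dependence for a narrower class of tests.
\end{enumerate}

\section{The single-network setup}\label{sec3}

The tests in \cite{ft13,ft17,cf} use the data only through likelihood ratios. Call a test \emph{likelihood-based} if all that it learns about an observation $X_t$ is
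\begin{itemize}
\item likelihood ratios computed from proper subsets of the sensors, which are free, and
\item joint ratios $p_B(X_t)/p(X_t)$, $B\in\cP$, which cost one unit each.
\end{itemize}
Let $Q$ now denote the total cost. The test may know $p$ completely, choose the sets $B$ adaptively, and return to past observations. In this section we take the marginal density
\[
f(y):=\frac1{3\theta}\,2^{-|\lfloor y/\theta+1/2\rfloor|},
\]
which is even outside a null set.

\begin{theorem}\label{single}
Let $K\ge2$, $J>I$ and $\eps>0$. There is a network in which any $K-1$ sensors are independent and $J\le\min_AI_0^A\le J+\eps$, with the following property. If a likelihood-based test has levels $\alpha,\beta$ with $\alpha+\beta<1$, and $\Exp_0[Q]\le N\Exp_0[T]$, then for every non-empty $\cF\subseteq\cP$
\begin{equation}\label{fixed}
\Exp_0[T]\ge\frac{\kl(1-\alpha,\beta)}{I\max_{A\in\cF}|A|+\eps+NJ/|\cF|}.
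\end{equation}
In particular, if $J>(2^K-1)(KI+\eps)$, then no family of such tests with $N\le2^K-2$ is asymptotically optimal under $\Pro_0$ on this network.
\end{theorem}

\begin{proof}
Take $L$, $w$, $\kappa$ and $M$ as in Section~\ref{sec2}. For $y\in\mathbb R^K$, write $y_k/\theta+1/2=j_k+\phi_k$ with $j_k\in\mathbb Z$ and $\phi_k\in[0,1)$. Index the first $2^K$ base-$L$ digits of $\phi_k$ by the words $z\in\{0,1\}^K$, and denote them by $\phi_k(z)$. With $j:=(j_1,\dots,j_K)$, define
\[
V(y):=\sum_{k=1}^K\phi_k(j\bmod2)\ \bmod L,\qquad p(y):=w(V(y))\prod_{k=1}^Kf(y_k).
\]
Integration over any one $\phi_k$ replaces the factor $w$ by $1$. So $p$ is a network in which any $K-1$ sensors are independent.

Subtracting $\theta\one_B$ from $y$ leaves every $\phi_k$ unchanged and flips the parities of the $j_k$ with $k\in B$. The $2^K$ variables $V_{t,B}:=V(X_t-\theta\one_B)$ therefore use disjoint sets of digits. Under the product density $\prod_kf(x_k-\theta\one_A(k))$, they are independent, uniform, and independent of the integer parts $j$ of $X_t$. Passing to $p_A$ multiplies this density by $w(V_{t,A})$. Hence, for every $A$, the integer parts and the variables $V_{t,B}$ have exactly the joint law that they have in the auxiliary experiment with $q=f^{\otimes K}$. In particular, $I_0^A=|A|I+\kappa+M$, whose minimum over $\cP$ is $J+\kappa$.

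The free ratios are functions of the integer parts. The ratio $p_B(X_t)/p(X_t)$ is a function of the integer parts, $V_{t,\emptyset}$ and $V_{t,B}$. Thus a likelihood-based test is a test in the auxiliary experiment, at no greater cost, and Lemma~\ref{aux} gives \eqref{fixed}.

For the last assertion take $\cF=\cP$. The denominator in \eqref{fixed} is then at most $J+KI+\eps-J/(2^K-1)<J$. The log-likelihood ratios of this network are bounded, so Theorem~\ref{test} shows that the rate $J$ is attained when the budget is unlimited.
\end{proof}

\section{Extensions}\label{sec4}

The proofs of \eqref{low1} and \eqref{fixed} use the type-II constraint only for $A\in\cF$. These inequalities therefore also hold when the affected set is known to lie in any class that contains $\cF$, such as the classes with bounds on $|A|$ considered in \cite{ft13,ft17}.

Our results count evaluations of the joint density while the test runs. We have not bounded the offline work needed to find $\cL$, and the constant $C$ in Theorem~\ref{list}(i) is very large when $R$ is close to $(r+1)I$. The lower bounds concern general dependence and make no claim about a particular parametric family, such as jointly Gaussian noise.

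Finally, the proof of \eqref{key} relies on the signal acting by translation. We do not know which other signal models have short lists for every form of dependence.

\end{document}
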